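\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Z}{\mathcal{Z}}
\DeclareMathOperator{\tmax}{tmax}
\DeclareMathOperator{\tmin}{tmin}
\DeclareMathOperator{\reach}{reach}

\title{Approximate Byzantine Consensus without Delay Bounds:\\ A Multi-hop Interval Method and Optimal Convergence Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider resilient consensus in a directed network of $n$ agents that relay messages over at most $l$ hops, under the $f$-local Byzantine model. Yuan and Ishii showed that asymptotic consensus can be reached if the graph is $(f+1)$-strictly robust with $l$ hops and the delays are bounded. We remove the bound on the delays. Our algorithm converges under total asynchrony, and each agent can tell when a prescribed relative accuracy $\epsilon$ has been reached. It needs more memory and longer messages, but an agent knows only $f$, its own index and its $l$-hop neighborhood. If delays and update intervals are bounded by an unknown $\tau$, the algorithm takes $O(n\tau\log(1/\epsilon))$ steps, whereas the earlier one can take time exponential in $n$. For fixed $f,l\ge1$ and large $\tau$, this order is worst-case optimal among deterministic algorithms without clocks. The exact graph condition for our algorithm is implied by strict robustness, and it is strictly weaker for $f=2$, $l=4$. For agents that know the whole graph, we also determine exactly when any deterministic algorithm can solve the problem under the $f$-local model.
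\end{abstract}

\section{Introduction}

Networked agents often have to agree on a real number while some of them are controlled by an attacker. For Byzantine attackers, this approximate consensus problem goes back to Dolev et al.\ \cite{dolev}. On incomplete networks it is usually solved by mean subsequence reduced (MSR) algorithms, in which an agent drops the extreme values it receives and averages the rest. Their success is governed by graph robustness \cite{leblanc,vaidya1}. Su and Vaidya \cite{su} showed that, in synchronous networks, relaying values over $l$ hops lowers the requirement on the graph.

For asynchronous networks, the known results trade locality against assumptions on timing (Table~\ref{tab}). With arbitrary delays, the one-hop algorithms of Vaidya et al.\ \cite{vaidya2} need a stronger graph condition, which forces $n>5f$. Sakavalas et al.\ \cite{stv} attain the optimal condition for $f$ faults in total, but they flood values through a graph known to every agent. Vaidya and Tseng \cite{vt26} recently treated that setting with signatures, and limited relay depth was studied for crash faults in \cite{stv18}. The work closest to ours is that of Yuan and Ishii \cite{yi}. Their multi-hop weighted MSR (MW-MSR) algorithm uses only $l$-hop information and tolerates $f$ faults in every $l$-hop neighborhood. Their main theorem states that, under bounded delays, it reaches asymptotic consensus if and only if the graph is $(f+1)$-strictly robust with $l$ hops.

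\begin{table}[t]
\centering\small
\caption{Approximate Byzantine consensus in directed networks, without signatures.}\label{tab}
\begin{tabular}{lllll}
\toprule
& Delays & Faults & Knowledge & Graph condition\\
\midrule
Su and Vaidya \cite{su} & none & $f$-total & $l$ hops & $(f+1)$-cut-robust\\
Vaidya et al.\ \cite{vaidya2} & unbounded & $f$-total & one hop & $(2f+1)$-strictly robust\\
Sakavalas et al.\ \cite{stv} & unbounded & $f$-total & whole graph & 3-reach\\
Yuan and Ishii \cite{yi} & bounded & $f$-local/total & $l$ hops & $(f+1)$-strictly robust\\
\midrule
Theorem~\ref{main} & unbounded & $f$-local/total & $l$ hops & $(f+1)$-cut-robust\\
Theorem~\ref{global} & unbounded & any family & whole graph & 3-reach for the family\\
\bottomrule
\end{tabular}
\end{table}

We strengthen that theorem in four ways. First, we remove the delay bound at no cost in connectivity or topology knowledge (Theorem~\ref{main}). Moreover, every normal agent can commit to an output of guaranteed accuracy in finite time. This requires a new algorithm, since the MW-MSR algorithm can oscillate forever under unbounded delays (Section~\ref{exA}). The price is larger memory and messages.

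Second, we determine the convergence time. If delays and update intervals are at most $\tau$, our algorithm halves its bound on the disagreement every $10n\tau$ steps, without knowing $n$ or $\tau$. The MW-MSR algorithm may need exponentially many steps for one halving (Section~\ref{exB}). For fixed $f,l\ge1$ and large $\tau$, we construct strictly robust graphs on which every deterministic algorithm without clocks needs $\Omega(n\tau\log(1/\epsilon))$ steps (Theorem~\ref{lower}).

Third, we weaken the graph condition. Ours, called cut-robustness, is the $f$-local form of the condition in \cite{su}. For $f=2$ and $l=4$ we give a graph that is cut-robust but not strictly robust. The MW-MSR algorithm also converges on this graph under bounded delays, so the necessity part of the theorem in \cite{yi} needs a correction, which we provide (Propositions~\ref{weaker} and~\ref{msr}).

Fourth, for agents that know the whole graph, we give a condition that is necessary for every deterministic algorithm and sufficient under total asynchrony (Theorem~\ref{global}). It extends the result of \cite{stv} to any family of possible adversary sets, including the $f$-local one.

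The algorithm builds on known ideas. Echoing a value and then casting a single vote comes from Bracha \cite{bracha} and Most\'efaoui et al.\ \cite{mmr}; see \cite{aw} for the link with approximate agreement. Taking midpoints of overlapping ranges is as in \cite{aad}. Our cohesive sets play the role of the quorums of federated Byzantine agreement \cite{maz,losa}, and our ladders resemble the recursive notion of depth in \cite{amores}. Our addition is a way of combining these ideas for real values, in which an agent verifies through local filters that a quorum exists, without signatures and without learning the members of the quorum or the size of the network.

Section~2 gives the model and the algorithm, and Section~3 studies the graph condition. Section~4 contains the main theorem and the lower bound. Section~5 treats global knowledge. Two examples follow in Section~6, and Section~7 closes the paper.

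\section{Preliminaries and Problem Setting}

\subsection{Network and Threat Models}

Let $\G=(\V,\mathcal E)$ be a directed graph with $\V=\{1,\dots,n\}$. A path has distinct nodes, and its first node is its \emph{source}. We write $\PP_i$ for the set of paths with between $1$ and $l$ hops that end at $i$, and $\N_i^{l-}$ for the set of their sources.

The nodes are divided into a Byzantine set $\A$ and a nonempty normal set $\N$. The set $\A$ is \emph{$f$-total} if $|\A|\le f$, and \emph{$f$-local} if $|\N_i^{l-}\cap\A|\le f$ for all $i\in\N$. We call $\A$ \emph{admissible} if it obeys the model under discussion. A path is \emph{normal} if all its nodes are normal.

Let $\C_i$ be the family of subsets of $\N_i^{l-}$ with at most $f$ nodes. A subset of $\PP_i$ is \emph{negligible} if some $C\in\C_i$ meets each of its paths. In the terms of \cite{su,yi}, it has a message cover of size at most $f$. Subsets of negligible sets are negligible. In both threat models,
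\begin{equation}\label{P1}
\text{for each $i\in\N$, the set of non-normal paths in $\PP_i$ is negligible.}
\end{equation}

\subsection{Asynchronous Updates}

Time is indexed by $k=0,1,\dots$. Each normal node $i$ has a memory, which includes its state $x_i[k]\in\mathbb R$ and determines its current message. It also has one register for each $P\in\PP_i$. If $i$ is activated at time $k$, its memory at time $k+1$ is a deterministic function of its memory and registers at time $k$. Otherwise its memory is unchanged. Nodes have no clocks: they can count their own activations, but cannot read $k$.

At time $k$, the register of a normal path $P$ holds the message that its source had at time $k-\tau^P[k]$, where $\tau^P[k]\ge0$. It is blank if that time is negative. The register of any other path has arbitrary content. Thus, as in \cite{su,yi}, Byzantine nodes can alter or withhold the messages they send or relay, but cannot alter path labels.

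\begin{defn}
An execution is \emph{totally asynchronous} \cite{bt} if every normal node is activated infinitely often and $k-\tau^P[k]\to\infty$ for every normal path $P$. For an integer $\tau\ge1$, it is \emph{$\tau$-bounded} if $\tau^P[k]\le\tau$ on normal paths and every normal node is activated in any $\tau$ consecutive steps. It is \emph{synchronous} if all delays are zero and all normal nodes are activated at every step.
\end{defn}

The $\tau$-bounded executions are the setting of \cite{yi}, with the bound on update intervals made explicit.

We divide a totally asynchronous execution into epochs. Put $k_0=0$. Let $k_{e+1}$ be the least time such that every normal node has an activation at some $k\in[k_e,k_{e+1})$ with $k-\tau^P[k]\ge k_e$ for all its normal paths $P$. Every $k_e$ is finite. In a $\tau$-bounded execution any activation in $[k_e+\tau,k_e+2\tau)$ qualifies, so
\begin{equation}\label{epoch}
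k_e\le 2\tau e .
\end{equation}

\subsection{Consensus Notions and Algorithm}

Let $\mathcal S=[\min_{i\in\N}x_i[0],\max_{i\in\N}x_i[0]]$, and let $\Delta$ be its length.

\begin{defn}
\emph{Resilient asymptotic consensus} means that $x_i[k]\in\mathcal S$ for all $i\in\N$ and all $k$ (safety), and that all normal states tend to a common limit. For $0<\epsilon<1$, \emph{$\epsilon$-agreement} means that every normal node irrevocably outputs a value in $\mathcal S$ in finite time, and that these outputs differ by at most $\epsilon\Delta$. Both notions are required for all initial states, admissible sets $\A$ and Byzantine behaviors.
\end{defn}

In our algorithm a message is a finite table of entries in $\mathbb R\cup\{-\infty\}$. An entry that is unset, missing or malformed counts as $-\infty$. For an entry $g$, let $g_i$ be its value at node $i$ and $g_P$ its value in the register of $P$. Node $i$ uses the two filters
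\[
\tmax_i(g)=\min_{C\in\C_i}\ \max_{P\in\PP_i,\,P\cap C=\emptyset}g_P,
\qquad
\tmin_i(g)=\max_{C\in\C_i}\ \min_{P\in\PP_i,\,P\cap C=\emptyset}g_P,
\]
with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. For real $c$, the definitions give
\begin{align}
\tmax_i(g)\le c&\iff\{P:g_P>c\}\text{ is negligible},\label{F1}\\
\tmax_i(g)\ge c&\iff\{P:g_P\ge c\}\text{ is not negligible},\label{F2}\\
\tmin_i(g)\ge c&\iff\{P:g_P<c\}\text{ is negligible}.\label{F3}
\end{align}

A \emph{ladder} of height $H$ for $g$ consists of further entries $g^{H,0},\dots,g^{H,H}$. To \emph{update the ladders of $g$} at its $\nu$th activation, node $i$ does the following for each $H\in\{1,2,4,\dots\}$ with $i\le H\le\nu$. It sets $g_i^{H,0}\leftarrow g_i$ and then, for $h=1,\dots,H$,
\begin{equation}\label{ladder}
g_i^{H,h}\leftarrow\max\Big\{g_i^{H,h},\ \min\big\{g_i^{H,h-1},\tmin_i(g^{H,h-1})\big\}\Big\}.
\end{equation}
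The \emph{certified value} of $g$ is $\hat g_i=\max_H g_i^{H,H}$. The rule $i\le H$ ensures that at most $H$ normal nodes take part in a ladder of height $H$. This replaces knowledge of $n$.

The algorithm works in rounds $r=0,1,\dots$. Each round has its own entries $u^s,w^s$ for $s\in\{+,-\}$, with their ladders. We omit the round index on them and identify the signs with $\pm1$. Node $i$ \emph{enters} round $r$ with a value $x_i^r$ by setting $x_i\leftarrow x_i^r$ and $u_i^s\leftarrow sx_i^r$ for both signs.

\medskip
\noindent\textbf{Algorithm 1: Multi-hop interval voting (MIV).}
Node $i$ enters round $0$ at time $0$ with $x_i^0=x_i[0]$. Its message is its whole table. At each activation, it performs these steps for every round it has already entered.
\begin{enumerate}
\item \emph{Widen.} Set $u_i^s\leftarrow\max\{u_i^s,\tmax_i(u^s)\}$ for both signs. Update the ladders of $u^+$ and $u^-$.
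\item \emph{Vote.} If it has not voted in this round and $\hat u_i^++\hat u_i^-\ge0$, vote $y_i=(\hat u_i^+-\hat u_i^-)/2$ by setting $w_i^s\leftarrow sy_i$ for both signs. In any case, update the ladders of $w^+$ and $w^-$.
\item \emph{Advance.} If this is its latest round $r$, and $\hat w_i^+\ge-u_i^-$ and $\hat w_i^-\ge-u_i^+$, enter round $r+1$ with $x_i^{r+1}=(u_i^+-u_i^-)/2$.
\end{enumerate}

All entries are nondecreasing in time. The growing interval $I_i=[-u_i^-,u_i^+]$ consists of values that node $i$ knows to be safe. As we shall see, a node votes only for a point that will eventually belong to every normal interval. It moves to the midpoint of $I_i$ once the votes prove that $I_i$ meets the interval with which any other normal node advances.

\section{Cut-Robust Graphs with Multi-hop Communication}

\subsection{The Notion of Cut-Robust Graphs with $l$ Hops}

\begin{defn}
Given $\A$, a nonempty set $X\subseteq\N$ is \emph{cohesive} if, for every $i\in X$, the normal paths in $\PP_i$ with source outside $X$ form a negligible set. The graph is \emph{$(f+1)$-cut-robust with $l$ hops} if, for every admissible $\A$,
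\begin{equation}\label{P2}
\text{any two cohesive sets intersect.}
\end{equation}
\end{defn}

Under the $f$-total model this is Condition NC of \cite{su}. Note that a node of a cohesive set has at most $f$ normal in-neighbors outside that set, since each one-hop path must be covered by its source.

For $S\subseteq\N$, let $\Phi(S)$ consist of $S$ and all $i\in\N$ for which the normal paths in $\PP_i$ with source in $S$ are not negligible. We say that $S$ \emph{spreads} if $\Phi^n(S)=\N$. The next lemma is a form of the propagation lemma of \cite{vaidya1} and of the cascade property in \cite{maz,losa}.

\begin{lem}\label{spread}
Assume \eqref{P2}. Then every cohesive set spreads. Moreover, for each $S\subseteq\N$, at least one of $S$ and $\N\setminus S$ spreads.
\end{lem}

\begin{proof}
The set $\Phi^n(S)$ is a fixed point of $\Phi$. Hence, if $S$ does not spread, $\N\setminus\Phi^n(S)$ is a cohesive set disjoint from $S$. Failure of either claim would therefore give two disjoint cohesive sets.
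\end{proof}

\subsection{Relation to Strictly Robust Graphs}

Paths ending at $i$ are \emph{independent} if they share only $i$. Following \cite{yi}, $\G$ is \emph{$r$-strictly robust with $l$ hops} if the following holds for every admissible $\A$. Given any two disjoint nonempty subsets of $\N$, some node $i$ in one of them has $r$ independent normal paths in $\PP_i$ with sources outside its subset.

Menger's theorem fails for paths of bounded length \cite{lnp}. We use this phenomenon to separate the two conditions.

\begin{prop}\label{weaker}
A graph that is $(f+1)$-strictly robust with $l$ hops is $(f+1)$-cut-robust with $l$ hops. The converse holds for $l=1$. It fails for $f=2$ and $l=4$, under both threat models.
\end{prop}

\begin{proof}
A set of $f+1$ independent paths is not negligible, and distinct one-hop paths to a node are independent. This gives the first two claims. For the third, consider the graph on 25 nodes with the following edges.
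\begin{itemize}
\item The core $K=\{h_1,h_2,a_0,a_1,a_2,b_1,b_2\}$ has all directed edges except $(a_2,b_1)$ and $(a_2,b_2)$.
\item A node $z$ has edges to $b_1$ and $b_2$.
\item With $W=\{p_1,\dots,p_5\}$, the graph contains the paths
\begin{equation}\label{four}
(a_0,z),\quad(a_1,p_3,z),\quad(a_2,p_1,p_2,p_3,z),\quad(a_1,p_2,p_4,p_5,z).
\end{equation}
\item Let $D_0=\{a_0,b_1,b_2\}$, and let $D_1,\dots,D_4$ consist of three new nodes each. All edges from $D_{t-1}$ to $D_t$ and from $D_4$ to $W$ are present.
\item The hubs $h_1,h_2$ are joined to every other node in both directions.
\end{itemize}
Any node reaches any other within two hops. So in both models the admissible sets are those with $|\A|\le2$.

\emph{The graph is not $3$-strictly robust with $4$ hops.} Take $\A=\{h_1,h_2\}$, $\V_1=\{a_0,a_1,a_2\}$ and $\V_2=\N\setminus\V_1$. Every normal path entering $\V_1$ contains $b_1$ or $b_2$, so no node of $\V_1$ has three independent paths from outside. Suppose a node of $\V_2$ has them. Their sources are $a_0,a_1,a_2$, and each path avoids the other two sources. The path from $a_2$ then ends in $W\cup\{z\}$. A normal path can enter $W$ only from $a_1$, $a_2$ or $D_4$, and going from $\V_1$ through $D_4$ to $W$ takes at least five hops. Thus the path from $a_0$ cannot end in $W$, and the common end is $z$. The path from $a_2$ must be $(a_2,p_1,p_2,p_3,z)$. The path from $a_1$ reaches $z$ through $W$, which it enters at $p_2$ or $p_3$. This contradicts independence.

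\emph{The graph is $3$-cut-robust with $4$ hops.} Suppose $X,Y$ are disjoint cohesive sets. All in-degrees are at least five, so each node of a cohesive set has an in-neighbor in that set. The graph induced outside $K$ is acyclic. Hence $X$ and $Y$ both meet $K$.

Put $K_1=K\setminus\{b_1,b_2\}$ and $K'=(K\setminus\{a_2\})\cup\{z\}$. A cohesive set meeting $K_1$ misses at most two normal nodes of $K$. One meeting $\{b_1,b_2\}$ misses at most two normal nodes of $K'$. Both $K$ and $K'$ have at least five normal nodes. So $X$ and $Y$ cannot both meet $K_1$, nor both meet $\{b_1,b_2\}$. We may assume $X\cap K\subseteq\{b_1,b_2\}$ and $Y\cap K\subseteq K_1$.

Now $X$ misses $h_1,h_2,a_0,a_1\in K'$. Therefore $\A$ consists of two of these nodes, and $b_1,b_2,z\in X$. Since $Y$ misses $b_1$ and $b_2$, it contains $K_1\setminus\A$. A normal hub would lie in $Y$ and have the three normal in-neighbors $b_1,b_2,z$ outside $Y$. Thus $\A=\{h_1,h_2\}$, and the paths \eqref{four} are normal, with sources outside $X$. A cover of them contains $a_0$. The last three paths avoid $a_0$ and have no common node other than $z$. So a cover needs three nodes, contradicting the cohesiveness of $X$ at $z$.
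\end{proof}

This has a consequence for the MW-MSR algorithm, in which a message is just the state. There, an activated node lists the received values above its own in decreasing order, and drops the longest initial segment whose paths form a negligible set. It treats the values below its own symmetrically. It then averages its own value and the remaining ones with equal weights, ignoring blank registers.

\begin{prop}\label{msr}
For any $\tau\ge1$, the MW-MSR algorithm reaches resilient asymptotic consensus in all $\tau$-bounded executions if and only if $\G$ is $(f+1)$-cut-robust with $l$ hops.
\end{prop}

\begin{proof}
(Necessity) Given disjoint cohesive sets $X,Y$, start $X$ at $0$ and all other normal nodes at $1$. Keep non-normal paths blank. Each node of $X\cup Y$ drops every value different from its own and never moves.

(Sufficiency) We adapt the argument of \cite{yi}. Fix $k$, and let $[m,M]$ be the range of the normal states at times $\max\{0,k-\tau\},\dots,k$. By \eqref{P1}, received values outside this range are dropped, so these ranges are nested as $k$ grows. Put $D=(M-m)/2$ and $\alpha=1/(1+\max_i|\PP_i|)$. By Lemma~\ref{spread} and symmetry, we may assume that $S=\{i\in\N:x_i[k]\le M-D\}$ spreads. We claim that
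\[
x_i[k+t]\le M-\alpha^tD\qquad\text{for }i\in\Phi^p(S),\ t\ge2\tau p .
\]
Once this inequality holds at a node it persists, because the node gives its own value weight at least $\alpha$. This covers $p=0$. A node $i\in\Phi^{p+1}(S)\setminus\Phi^p(S)$ is activated at some time $k+t$ with $2\tau p+\tau\le t<2\tau(p+1)$. It then holds values at most $M-\alpha^tD$ on a non-negligible set of paths. One of them is not dropped as a small value, so it is either retained or larger than $x_i[k+t]$. In both cases the inequality holds at $t+1$, proving the claim. Hence the length of the range shrinks by the factor $1-\alpha^{(2n+1)\tau}/2$ every $(2n+1)\tau$ steps.
\end{proof}

By Propositions~\ref{weaker} and~\ref{msr}, the ``only if'' part of the main theorem of \cite{yi} is false for $f=2$, $l=4$. It becomes true when independent paths are replaced by covers.

\section{Totally Asynchronous Byzantine Consensus}

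\subsection{Consensus Analysis}

We now state our main result.

\begin{thm}\label{main}
Let the normal nodes of $\G$ run the MIV algorithm with parameters $f$ and $l$, under the $f$-local or the $f$-total Byzantine model. They reach resilient asymptotic consensus in all totally asynchronous executions if and only if $\G$ is $(f+1)$-cut-robust with $l$ hops. In that case the following also hold.
\begin{enumerate}
\item[(a)] In every totally asynchronous execution, the outputs $x_i^R$ with $R=\lceil\log_2(1/\epsilon)\rceil$ achieve $\epsilon$-agreement.
\item[(b)] In every $\tau$-bounded execution and for every $r\ge0$, all normal nodes enter round $r$ by time $(10r+4)n\tau$. From that time on, their states differ by at most $2^{-r}\Delta$.
\end{enumerate}
In particular, these conclusions hold if $\G$ is $(f+1)$-strictly robust with $l$ hops.
\end{thm}

The proof rests on the following property of ladders.

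\begin{lem}\label{cert}
Let $g$ be one of the entries $u^\pm,w^\pm$ of some round, and let $c\in\mathbb R$.
\begin{enumerate}
\item[(i)] If $\hat g_i[k]\ge c$ for some $i\in\N$, there is a cohesive set $X$ with $g_j[k]\ge c$ for all $j\in X$.
\item[(ii)] If $e\ge2n$ and $g_j[k_e]\ge c$ for all $j\in\N$, then $\hat g_i[k_{e+2n}]\ge c$ for all $i\in\N$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Choose $H$ with $g_i^{H,H}[k]\ge c$, and let $S_h=\{j\in\N:g_j^{H,h}[k]\ge c\}$. The updates preserve $g_j\ge g_j^{H,0}\ge\dots\ge g_j^{H,H}$. Hence
\[
\{1,\dots,H\}\supseteq S_0\supseteq S_1\supseteq\dots\supseteq S_H\ne\emptyset .
\]
These $H+1$ sets have sizes between $1$ and $H$, so $S_{h-1}=S_h=:X$ for some $h\ge1$.

Let $j\in X$. By \eqref{ladder}, $\tmin_j(g^{H,h-1})\ge c$ at some activation before time $k$. At that activation, a normal path with source outside $S_{h-1}$ carried a value below $c$, because entries are nondecreasing and the entry of the source is still below $c$ at time $k$. By \eqref{F3}, these paths form a negligible set. Thus $X$ is cohesive.

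(ii) Let $H$ be the least power of two with $H\ge n$, so that $H+1\le2n$. By time $k_e$ each normal node has been activated at least $2n$ times, so it maintains the ladder of height $H$. All normal nodes have $g^{H,0}\ge c$ at time $k_{e+1}$. If they all have $g^{H,h-1}\ge c$ at time $k_{e+h}$, then \eqref{P1}, \eqref{F3} and \eqref{ladder} give $g^{H,h}\ge c$ at all of them at time $k_{e+h+1}$. Take $h=H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(Necessity) Let $X,Y$ be disjoint cohesive sets for an admissible $\A$. Start $X$ at $0$ and all other normal nodes at $1$, and keep non-normal paths blank. By induction on time and \eqref{F1}, in every round $u_i^+\le0$ on $X$ and $u_i^-\le-1$ on $Y$. Here we use that a node enters a new round with a point of its current interval. Hence $x_i\le0$ on $X$ and $x_i\ge1$ on $Y$ forever.

(Sufficiency) Fix a totally asynchronous execution. Suppose that $e\ge2n$ and that all normal nodes have entered round $r$ by time $k_e$. Let $m_r$ and $M_r$ be the least and greatest of the values $x_i^r$, $i\in\N$. All entries below belong to round $r$. Note that nodes continue to update them after advancing.

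\emph{Step 1: Intervals are safe.} By induction on time, $u_i^+\le M_r$ for all $i\in\N$. Indeed, larger values can appear only on non-normal paths, so \eqref{P1} and \eqref{F1} give $\tmax_i(u^+)\le M_r$. Likewise $u_i^-\le-m_r$. Thus, from the time node $i$ enters the round,
\begin{equation}\label{safe}
x_i^r\in I_i\subseteq[m_r,M_r].
\end{equation}

\emph{Step 2: Every normal node votes.} Let $e'\ge e$. If $u_j^s[k_{e'}]\ge c$ for all $j$ in a set $S\subseteq\N$, then \eqref{F2} gives the same inequality on $\Phi(S)$ at time $k_{e'+1}$. Therefore
\begin{equation}\label{prop}
S\text{ spreads and }u^s[k_{e'}]\ge c\text{ on }S\quad\Longrightarrow\quad u^s[k_{e'+n}]\ge c\text{ on }\N .
\end{equation}
Let $c^*$ be the largest of the values $x_i^r$, $i\in\N$, for which $\{j\in\N:x_j^r\ge c^*\}$ spreads. It exists because $m_r$ qualifies. The set $\{j\in\N:x_j^r>c^*\}$ does not spread, by maximality or because it is empty. By Lemma~\ref{spread}, $\{j\in\N:x_j^r\le c^*\}$ spreads.

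By \eqref{prop}, all normal nodes have $u_i^+\ge c^*$ and $u_i^-\ge-c^*$ at time $k_{e+n}$. By Lemma~\ref{cert}(ii), they have $\hat u_i^++\hat u_i^-\ge0$ at time $k_{e+3n}$. So all of them have voted by then.

\emph{Step 3: Every normal node advances.} The vote of a normal node $j$ satisfies $sy_j\le\hat u_j^s$ for both signs. By Lemma~\ref{cert}(i), at time $k_{e+3n}$ there is a cohesive set on which $u^s\ge sy_j$. This set spreads by Lemma~\ref{spread}. Hence \eqref{prop} yields
\[
u_i^s[k_{e+4n}]\ge sy_j\qquad\text{for all }i,j\in\N\text{ and both signs}.
\]
Apply Lemma~\ref{cert}(ii) to $w^s$ at epoch $e+3n$, and use the last inequality with the opposite sign. At time $k_{e+5n}$ we obtain
\[
\hat w_i^s\ \ge\ \min_{j\in\N}sy_j\ \ge\ -u_i^{-s}\qquad\text{for all }i\in\N\text{ and both signs}.
\]
This is the test for advancing, which a node performs after each update of these entries. So every normal node has entered round $r+1$ by time $k_{e+5n}$.

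\emph{Step 4: The range is halved.} Let $[\lambda_i,\mu_i]$ be the interval $I_i$ at the moment node $i$ advances. Take $i,j\in\N$. Since $\hat w_i^+\ge\lambda_i$, Lemma~\ref{cert}(i) gives a cohesive set whose members all voted at least $\lambda_i$. Since $\hat w_j^-\ge-\mu_j$, there is a cohesive set whose members all voted at most $\mu_j$. By \eqref{P2} these sets share a node. That node is normal and votes only once, so $\lambda_i\le\mu_j$. With \eqref{safe},
\[
x_i^{r+1}-x_j^{r+1}=\frac{(\mu_i-\lambda_j)+(\lambda_i-\mu_j)}2\le\frac{M_r-m_r}2 .
\]
Also $[m_{r+1},M_{r+1}]\subseteq[m_r,M_r]$ by \eqref{safe}.

By induction from $r=0$ and $e=2n$, all normal nodes enter round $r$ by time $k_{(5r+2)n}$. The intervals $[m_r,M_r]$ are nested, start from $\mathcal S$, and have length at most $2^{-r}\Delta$. A node that has entered round $r$ keeps its state in $[m_r,M_r]$. This proves safety, convergence and (a). Statement (b) follows from \eqref{epoch}.
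\end{proof}

The MIV algorithm is heavier than the MW-MSR algorithm. After $\nu$ activations a table has $O(\nu^2)$ entries, and a node must keep updating earlier rounds after it has produced its output. If a common bound $\bar n\ge n$ is known, all nodes can instead use a single ladder of height $\bar n$ from the start. The same proof then gives $O(\bar n)$ entries per round, and $O(\bar n\tau)$ steps per round in $\tau$-bounded executions.

\subsection{Optimality of the Convergence Time}

One might hope to pay for the size of the network only once and finish in $O((n+\log(1/\epsilon))\tau)$ steps. The next theorem excludes this. It applies to every algorithm in the model of Section~2.2, with unrestricted memory and messages, even if the nodes know $\G$ and $\tau$.

\begin{thm}\label{lower}
Let $f,l\ge1$ and $m=\lfloor n/(4(2f+1)l)\rfloor\ge2$. There is a graph on $n$ nodes, $(f+1)$-strictly robust with $l$ hops under both threat models, with the following property. Let $R\ge1$ and $\tau\ge2Rm$ be integers. Take any deterministic algorithm without clocks that is safe in all $\tau$-bounded executions with at most $f$ Byzantine nodes. Then in one such execution with $\Delta=1$, two normal states differ by at least $7^{-R}/4$ at some time $k\ge Rm\tau/12$.
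\end{thm}

The proof uses a chain of executions, as is standard for such bounds \cite{fekete,fns}, with omissions of the kind introduced in \cite{sw}. The graph and the timing supply the factor $m$.

\begin{proof}
\emph{The graph.} Take four blocks, each with $d=ml$ layers. The last layer $T_j$ of block $j$ has exactly $f$ nodes. All other layers have at least $2f+1$ nodes, and the total is $n$. Each layer has all edges to the next layer of its block. Each node of $T=T_1\cup\dots\cup T_4$ has edges to all nodes of the four first layers.

Let $\A$ be admissible. Let $X\subseteq\N$ be a nonempty set in which no node has $f+1$ normal in-neighbors outside $X$. A node of $X$ beyond the first layer has an in-neighbor in $X$. So $X$ contains a first-layer node. It follows that $T$ has at least $3f$ normal nodes, and that $X$ misses at most $f$ of them. Two such sets intersect. This proves strict robustness, using one-hop paths only.

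\emph{Runs.} We first describe runs without assigning times. All nodes follow the algorithm. In a \emph{tick}, all nodes are activated together. A \emph{stage of type $(j,J)$}, where $J\subseteq\{1,2,3,4\}\setminus\{j\}$, consists of $m$ ticks. During it, paths with source in block $j$ and end in a block of $J$ are frozen: their registers keep their previous contents, initially blank. All other registers are refreshed with the current message at each tick. The \emph{configuration} of a block consists of the memories and registers of its nodes.

After $t$ ticks of a stage, the memories in the layers above $tl$ depend only on the configuration of their own block at the start of the stage. This follows by induction, because a node in a layer $q>l$ reads only from layers $q-l,\dots,q-1$ of its block. A path between different blocks has its source in a layer above $(m-1)l$, and it is read after at most $m-1$ ticks. Therefore:
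\begin{quote}
$(*)$ What a block sends to the other blocks during a stage depends only on its own configuration at the start of the stage.
\end{quote}

\emph{The chain.} Call two runs with equally many stages \emph{adjacent} if their final configurations differ in at most one block. Changing the initial states from $0$ to $1$ block by block gives a chain of empty runs with four adjacent pairs.

Let $Z,Z'$ be adjacent runs that agree outside block $j$. Choose $\emptyset=J_0\subset J_1\subset J_2\subset J_3=\{1,2,3,4\}\setminus\{j\}$ with $|J_p|=p$. Append one stage to form the eight runs
\[
Z(j,J_0),\ \dots,\ Z(j,J_3),\ Z'(j,J_3),\ \dots,\ Z'(j,J_0).
\]
By $(*)$, enlarging $J$ by one block affects only that block. The middle two runs agree outside block $j$, since no other block hears from $j$ in the new stage. So consecutive runs are adjacent. A stage of type $(j,\emptyset)$ does not depend on $j$, and hence these pieces join into a single chain. Repeating this gives a chain of $R$-stage runs with $4\cdot7^R$ adjacent pairs. Its first run has all initial states $0$, and its last has all initial states $1$.

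\emph{The timing.} Fix a run of the chain. Some index $a$ is the first component of the type of at least $R/4$ of its stages. Call these stages slow, and declare $\A=T_a$. Put $\sigma=\lfloor\tau/2\rfloor$, so that $\sigma\ge Rm$ and $\sigma\ge\tau/3$. Give each tick of a slow stage $\sigma$ time steps, with the activation at the first of them. Give every other tick one step. Registers change only at ticks. After the last stage, continue synchronously.

Activations are at most $\sigma$ steps apart. A path frozen in a slow stage contains a node of $T_a$, so it is not normal. A normal path is thus frozen only during ticks of length one, of which there are at most $Rm$. Its delay is at most $\sigma+Rm\le\tau$. The run is therefore a $\tau$-bounded execution with $f$ Byzantine nodes. Its $R$ stages end at a time at least $Rm\sigma/4\ge Rm\tau/12$.

\emph{The disagreement.} Choose first-layer nodes $o_1$ and $o_2$ in blocks $1$ and $2$. They are normal in all these executions. Let $\delta$ be the largest difference between their final states along the chain. Adjacent runs agree on the state of at least one of them. So the mean of the two states changes by at most $\delta$ between adjacent runs. By safety this mean is $0$ in the first run and $1$ in the last. Thus $\delta\ge7^{-R}/4$. In a run attaining $\delta$, safety forces both initial values to occur among the normal nodes, so $\Delta=1$.
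\end{proof}

For $\epsilon<1/28$, take the largest $R$ with $7^{-R}/4>\epsilon$. Theorems~\ref{main} and~\ref{lower} then give the following, for fixed $f,l\ge1$, $n\ge8(2f+1)l$ and $\tau\ge n\log_2(1/\epsilon)$. On $(f+1)$-strictly robust graphs with $n$ nodes, the optimal worst-case time after which the normal states stay within $\epsilon\Delta$ of each other is
\[
\Theta\big(n\tau\log(1/\epsilon)\big).
\]

\section{Byzantine Consensus with Global Knowledge}

As in \cite{yi}, the necessity part of Theorem~\ref{main} concerns one algorithm. We now find the limit for all deterministic algorithms. Let $\Z$ be any nonempty family of proper subsets of $\V$, such as the family of $f$-local sets, and call $\A$ admissible if $\A\in\Z$. Families of this kind were studied for synchronous iterative algorithms in \cite{tv13}. For $v\notin F$, let $\reach_v(F)$ consist of $v$ and all nodes that have a path of any length to $v$ avoiding $F$.

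\begin{thm}\label{global}
Suppose that the nodes know $\G$ and $\Z$. For any relay range $l\ge1$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some deterministic algorithm reaches resilient asymptotic consensus in all synchronous executions.
\item[(ii)] Some deterministic algorithm reaches resilient asymptotic consensus, and $\epsilon$-agreement for every $\epsilon$, in all totally asynchronous executions.
\item[(iii)] For all $A,B,B'\in\Z$, $v\notin A\cup B$ and $v'\notin A\cup B'$,
\[
\reach_v(A\cup B)\cap\reach_{v'}(A\cup B')\ne\emptyset .
\]
\end{enumerate}
\end{thm}

For the $f$-total family, (iii) is the 3-reach condition, whose tightness for asynchronous approximate consensus is due to \cite{stv}.

\begin{proof}
Clearly (ii) implies (i).

((iii)$\Rightarrow$(ii)) Paths of all lengths can be emulated with one-hop messages. Each node stores a table for every path ending at it and includes these tables in its message. At each activation, node $i$ copies from each in-neighbor $j$ the table of $j$ itself and the tables that $j$ stores for paths avoiding $i$. It files them under the paths extended by $i$. By induction on the length, a normal path delivers earlier tables of its source, with time stamps tending to infinity. So we may take $\PP_i$ to be the set of all paths ending at $i$.

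Run the MIV algorithm with $\C_i=\{B\in\Z:i\notin B\}$. Beyond the definition of negligible sets, Lemmas~\ref{spread} and~\ref{cert} and the sufficiency proof of Theorem~\ref{main} use only \eqref{P1} and \eqref{P2}. Property \eqref{P1} holds because $\A\in\C_i$ for all $i\in\N$. Let $X$ be cohesive and $v\in X$. Some $B\in\C_v$ meets all normal paths to $v$ from outside $X$, so $\reach_v(\A\cup B)\subseteq X$. Hence (iii) gives \eqref{P2}.

((i)$\Rightarrow$(iii)) We use the usual indistinguishability argument. Suppose that $L=\reach_v(A\cup B)$ and $L'=\reach_{v'}(A\cup B')$ are disjoint. We build three synchronous executions together, by induction on time. In $E$, the Byzantine set is $A$, the nodes of $L$ start at $0$, and all others start at $1$. In $E_0$, the Byzantine set is $B$ and all nodes start at $0$. In $E_1$, it is $B'$ and all nodes start at $1$.

A path ending in $L$ either lies in $L$ or meets $A\cup B$. If it meets only $A$, it is normal in $E_0$, and the adversary of $E$ copies its content from $E_0$. If it meets only $B$, the adversary of $E_0$ copies its content from $E$. If it meets both, it is blank in both executions. Treat the paths ending in $L'$ in the same way, using $B'$ and $E_1$. These rules do not conflict, since $L\cap L'=\emptyset$. All other non-normal paths are blank.

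By induction, the nodes of $L$ have the same memories in $E$ and $E_0$, and those of $L'$ have the same memories in $E$ and $E_1$. Safety in $E_0$ and $E_1$ forces $x_v[k]=0$ and $x_{v'}[k]=1$ in $E$ for all $k$. This contradicts (i).
\end{proof}

Condition (iii) can be strictly weaker than cut-robustness, as the wheel graphs considered in \cite{su} show. Take an undirected cycle of eight nodes with a hub joined to all of them, and let $f=1$ and $l=2$. The $1$-local sets have at most one node. Deleting two nodes never disconnects the graph, so (iii) holds. If the hub is Byzantine, however, the two halves of the cycle are disjoint cohesive sets.

\section{Examples}

We show by direct calculation that the MW-MSR algorithm has neither the delay tolerance nor the speed stated in Theorem~\ref{main}. Both examples have $l=1$, and no node is actually Byzantine.

\subsection{A Small Network: Oscillation under Unbounded Delays}\label{exA}

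We adapt a classical example for linear averaging \cite{bt}. Let $f=1$. The complete graph on four nodes is $2$-strictly robust. Run phases of $q=2,3,4,\dots$ steps, activating all nodes at every step. Within the pairs $\{1,2\}$ and $\{3,4\}$ there is no delay. Between the pairs, the registers hold the states from the start of the phase. This execution is totally asynchronous.

Suppose the pairs start a phase at $a$ and $b\ne a$. A node of the first pair drops one copy of $b$ and updates by $x\leftarrow(2x+b)/3$. The second pair behaves symmetrically. So the phase multiplies the distance between the pairs by $1-2(2/3)^q$. Since
\[
\prod_{q\ge2}\big(1-2(2/3)^q\big)>0,
\]
the MW-MSR algorithm does not reach consensus. The MIV algorithm does.

\subsection{A Large Network: Exponential versus Linear Time}\label{exB}

Let $f\ge1$ and $m\ge2$. Take cliques $L_1,\dots,L_m,L_1',\dots,L_m'$ of $3f+1$ nodes each, so $n=2m(3f+1)$. Put $L_{m+1}=L_1'$ and $L_{m+1}'=L_1$. For $t\le m$, every node of $L_t$ hears all other nodes of $L_1\cup L_t\cup L_{t+1}$, and likewise for $L_t'$.

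Under the $f$-local model, a cohesive set that meets a clique contains a strict majority of the normal nodes of each clique feeding it. The graph of cliques is strongly connected, so any two cohesive sets intersect. By Proposition~\ref{weaker}, the graph is $(f+1)$-strictly robust.

Run the MW-MSR algorithm synchronously, starting each $L_t$ at $0$ and each $L_t'$ at $1$. The nodes of $L_t$ keep a common state $\xi_t[k]\in[0,1]$. For $2\le t\le m$, such a node averages at most $3(3f+1)$ values, of which at least $2f+1$ come from $L_1$. The weight of $L_1$ is thus at least $2/9$. With $\rho=7/9$, we claim that
\[
\xi_1[k]\le k\rho^{m-1},\qquad \xi_t[k]\le k\rho^{m-1}+\rho^{m+1-t}\quad(2\le t\le m+1).
\]
The bounds hold at $k=0$, and the one for $t=m+1$ always holds. If they hold at $k$, then $\xi_t[k+1]\le k\rho^{m-1}+\rho\cdot\rho^{m-t}$ for $2\le t\le m$, and $\xi_1[k+1]\le\max\{\xi_1[k],\xi_2[k]\}\le(k+1)\rho^{m-1}$. This proves the claim.

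By symmetry, the state of $L_1'$ is at least $1-k\rho^{m-1}$. The disagreement therefore exceeds $1/2$ for all $k<(9/7)^{m-1}/4$, which is exponential in $n$ for fixed $f$. By Theorem~\ref{main}(b), the MIV algorithm brings it to at most $1/2$ within $14n$ steps.

\section{Conclusion}

Approximate Byzantine consensus with $l$-hop information under the $f$-local model needs no bound on the delays. Cut-robustness, which is implied by strict robustness, gives both convergence and outputs of guaranteed accuracy. When delays and update intervals are at most $\tau$, the time is $O(n\tau\log(1/\epsilon))$. For fixed $f,l\ge1$ and large $\tau$, no deterministic algorithm without clocks has a better worst-case order. With global knowledge, the same algorithm works on every graph on which the problem is deterministically solvable. We leave open the exact dependence of the time on $f$ and $l$, and whether messages with a constant number of real entries can give the same guarantees.

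\end{document}
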